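# When Neighbors' Critics Destabilize Training: Sharp Thresholds and an Optimal Remedy for Decentralized Voltage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable multi-agent reinforcement learning for voltage control guides each actor by the critics of its $\kappa$-hop neighbors. Existing theory bounds the resulting gradient error. This paper asks whether the optimal policy still attracts the training dynamics. On linearized droop-controlled grids, selfish training and fully cooperative training both converge. Yet on every graph, every intermediate radius diverges when the buses are tightly coupled, even with exact critics. Reweighting the neighbors helps only up to a sharp limit: on long feeders whose susceptances vary by a factor $\Lambda$, agents must on average keep a share $((\sqrt\Lambda-1)/(\sqrt\Lambda+1))^2$ of the weight for themselves, however large $\kappa$ is. We then show that ending each critic's return after $\kappa+1$ steps restores convergence on every grid, with the same critic inputs. When loads are constant within an episode, Chebyshev weights on these steps attain exactly the best worst-case cost ratio available from $\kappa$-hop rewards.

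## I. Introduction

Inverter-based distributed generations (DGs) can regulate voltage quickly, but their secondary controllers must coordinate using local measurements. Multi-agent reinforcement learning (MARL) can train such controllers, provided that the critics do not grow with the grid. The scalable network-aware (SNA) framework of Xu, Zheng and Qu [1] achieves this by two truncations. Each critic reads a $\kappa$-hop neighborhood, and each actor follows the sum of the critics within $\kappa$ hops.

The justification comes from the exponential decay property of Qu, Wierman and Li [2], which makes the gradient error exponentially small in $\kappa$. Recent work extends this approach to continuous spaces [3], and to finite-sample average-reward learning, with global guarantees under strong entropy regularization [4]. These guarantees hold up to a localization error. They do not decide whether, at the small radii used in practice, training that starts near the optimal policy stays there.

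Voltage control makes this question pressing, because neighboring voltages move almost together. Purely local control is known to minimize a weighted cost [5]. Feedback optimization with diagonal sensitivities is stable under diagonal dominance, with an additive error bound [6]. Keeping only neighboring sensitivities has been described as a heuristic that does not assure regulation [7]. More generally, approximate sensitivities can destabilize adaptive controllers [8], and deleting matrix entries can destroy positive definiteness [9]. Smoother spatial sharing of rewards has been proposed for MARL [10]. To our knowledge, it has not been determined which ways of sharing critics are stable, or which stable way is best.

This paper makes three contributions.

1. On every graph, the SNA update converges for all grid parameters only if $\kappa=0$ or $\kappa$ is at least the diameter. Divergence also occurs with temporal-difference (TD) critics.
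2. We find the exact share of self-weight that local reweighting requires on long, tightly coupled feeders. On large meshed grids with arbitrary susceptances, only the selfish weighting is always stable.
3. We give a $\kappa$-hop update that converges without diagonal dominance or regularization. Its cost guarantee is multiplicative, independent of the number of buses, and matched exactly by a lower bound.

Section II sets up the model, and Section III derives the training dynamics. Section IV states the results, which are proved in the Appendix. Section V works out an example, and Section VI concludes.

## II. Problem Formulation

### A. Linearized Voltage Control Problem

Consider a connected graph with $N$ buses, line susceptances $b_e>0$ and weighted Laplacian $L$. Let $x$ be the vector of voltage deviations. Droop control with a first-order power filter [11], linearized on lossless lines, reads $\tau\dot x=-x+u-(Lx+w)/\varepsilon$. Here $u$ is the secondary reference, $w$ is the reactive load and $1/\varepsilon$ is the droop gain. With $a=\varepsilon u$, an Euler step gives

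$$x_{t+1}=Ax_t+h(a_t-w_t),\qquad A=I-hY,\qquad Y=L+\operatorname{diag}(d),\tag{1}$$

where $d_i=\varepsilon$. We also allow any nonzero $d\ge0$, which covers ties to a substation. Throughout, $0<h<2/\lambda_{\max}(Y)$, so the spectral norm satisfies $\|A\|<1$.

### B. Formulation as a Learning Problem

*1) Signals:* Agent $i$ observes $x_i$ and a vector $\phi_i$ of exogenous measurements, such as functions of its load. The process $(w_t,\phi_t)$ is bounded, stationary and unaffected by actions, and $\mathbb E[\phi_i\phi_i^\top]\succ0$. At a bus without a DG, $\phi_i$ is empty. The law of this process is called an *instance*.

An instance is *frozen* if the signals are drawn once per episode and then stay constant. In that case (1) is a networked Markov decision process in the sense of [1], with local states $(x_i,w_i,\phi_i)$.

*2) Policy:* The action is $a_{i,t}=\theta_i^\top\phi_{i,t}+\sigma\zeta_{i,t}$, with independent standard Gaussian $\zeta_{i,t}$ and fixed $\sigma>0$. We write $\Phi_t\theta$ for the vector of mean actions. Voltage feedback is left to the primary droop.

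*3) Reward:* The reward is $r_{i,t}=-x_{i,t}^2/2$. In the stationary regime, $x_t$ is the sum of its noise-free part $\bar x_t(\theta)$ and an independent noise that does not depend on $\theta$. Maximizing the stationary reward therefore means minimizing

$$J(\theta)=\tfrac1N\,\mathbb E|\bar x_0(\theta)|^2,\qquad J^*=\min_\theta J(\theta).$$

An instance is *realizable* if $w_t=\Phi_t\theta^*$ for some $\theta^*$, so that $J^*=0$. The simplest example is *set-point learning*, where $w$ is deterministic and $\phi_i=1$.

## III. Preliminaries

### A. Neighbor-Guided Actor Update

Let $\mathcal N_j^\kappa$ be the set of buses within $\kappa$ hops of $j$. The *exact critic* $\hat Q_j$ is the conditional expectation of $\sum_{t\ge0}\gamma^tr_{j,t}$ given the observations and actions in $\mathcal N_j^\kappa$ at time $0$. Here $0<\gamma<1$, and expectations use the stationary law of the current policy. We study the mean training dynamics

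$$\dot\theta_i=g_i(\theta),\qquad g_i=\mathbb E\Big[\nabla_{\theta_i}\log\pi_i\,\sum_jW_{ij}\hat Q_j\Big],\tag{2}$$

where $\pi_i$ is the density of $a_{i,0}$. The matrix $W$ has *range* $\kappa$, meaning that $W_{ij}=0$ for $j\notin\mathcal N_i^\kappa$.

SNA takes $W_{ij}=1$ on $\mathcal N_i^\kappa$. Gaussian integration by parts identifies (2), up to a constant factor, with the reparameterized gradient used in [1]. The entropy term is constant because $\sigma$ is fixed.

Training *converges* if all trajectories of (2) approach one rest point exponentially fast. It *diverges* if $|\theta|$ grows exponentially from almost every initial point.

The score equals $\phi_{i,0}\zeta_{i,0}/\sigma$, and $\zeta_{i,0}$ enters $x_{j,t}$ with coefficient $h\sigma(A^{t-1})_{ji}$. Expanding the square in the reward gives

$$\mathbb E[\nabla_{\theta_i}\log\pi_i\;r_{j,t}]=-h\,(A^{t-1})_{ji}\,\mathbb E[\phi_{i,0}\,\bar x_{j,t}],\qquad t\ge1,\tag{3}$$

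and the left side vanishes for $t=0$. When $W_{ij}\neq0$, the score is a function of the inputs of $\hat Q_j$. Hence $\hat Q_j$ can be replaced in (2) by the return itself.

Define

$$\beta=\frac{1-\gamma}{\gamma h},\qquad G=Y^{-1},\qquad H=h\sum_{t\ge1}\gamma^tA^{t-1}=(Y+\beta I)^{-1}.$$

On a frozen instance $\bar x=G(\Phi\theta-w)$. With $\circ$ denoting the entrywise product, (3) yields

$$g_i=-\mathbb E\big[\phi_i\,(M(\Phi\theta-w))_i\big],\qquad M=KG,\qquad K=W\circ H.\tag{4}$$

On a realizable instance, $\theta^*$ is thus a rest point for every $W$. Truncation causes no gradient error there.

### B. A Stability Criterion

The following criterion adapts classical characterizations of diagonal stability [12], [13].

**Lemma 1.**

(a) *If $DM+M^\top D\succ0$ for a positive diagonal $D$, then training converges on every frozen instance.*

(b) *Suppose that for some nonempty set $U$ of buses, no nonzero diagonal $D\ge0$ satisfies $DM_{UU}+M_{UU}^\top D\succeq0$. Then training diverges on some realizable frozen instance.*

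## IV. Methods

### A. Instability of the Neighbor Sum

In [1], the critics are trained by bootstrapping. Accordingly, the *TD critic* is the unique square-integrable function of the $\kappa$-hop observations and actions that satisfies $\hat Q_j=r_j+\gamma\,\mathbb E[\hat Q_j(\text{next inputs})\mid\text{current inputs}]$.

**Proposition 1.** *Use the SNA weights.*

(a) *If $\kappa=0$ or $\kappa$ is at least the diameter, then training with exact critics converges on every frozen instance.*

(b) *Otherwise, take a shortest path with $\kappa+1$ lines, an interior bus $k$ on it, and its total reactance $R=\sum_e1/b_e$. If $H_{kk}>R$, then set-point learning with exact critics diverges. This holds whenever $\sum_i(d_i+\beta)<1/R$.*

(c) *If $G_{kk}>R$ for such a path, then set-point learning with TD critics diverges for all sufficiently small $h$ and $\beta$.*

The mechanism is simple. Suppose the voltage errors alternate in sign along a line. A DG moves its two neighbors' voltages almost as much as its own, so their two critics outvote its own critic, and it increases its own error. When all DGs do this at once, the pattern grows.

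### B. Limits of Reweighting

One might try to repair this by tapering the weights. In this subsection the critics are exact, $d_i=\varepsilon$, and $W$ is nonnegative with positive diagonal. We normalize its rows to sum to one, which does not affect either condition of Lemma 1.

**Proposition 2.** *Suppose $W_{uk}\ne W_{vk}$ for a line $\{u,v\}$ and a third bus $k$. Then there are susceptances such that, for all sufficiently small $\varepsilon$ and $\beta$, training diverges on some realizable frozen instance.*

*In particular, suppose the graph is 2-connected and every bus is more than $\kappa$ hops from some other bus. Then $W=I$ is the only weighting of range $\kappa$ that converges for all parameters and all frozen instances.*

When the susceptances lie in a bounded interval $[1,\Lambda]$ with $\Lambda>1$, some cooperation is possible. Define the average self-weight and its critical value by

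$$s(W)=\frac{\operatorname{tr}W}{N},\qquad p^*=\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2 .$$

**Proposition 3.** *Let the graph be a path.*

(a) *For every $p<p^*$ and every $\kappa$, there are $N_0$ and $\varepsilon_0>0$ with the following property. If $N\ge N_0$, $W$ has range $\kappa$ and $s(W)\le p$, then there are susceptances in $[1,\Lambda]$ such that, for all $\varepsilon,\beta\le\varepsilon_0$, training diverges on some realizable frozen instance.*

(b) *For every $p>p^*$, there are $\kappa$, $N_0$ and $\varepsilon_0>0$ with the following property. For each $N\ge N_0$, some $W$ of range $\kappa$ with $s(W)\le p$ converges for all susceptances in $[1,\Lambda]$, all $\varepsilon,\beta\le\varepsilon_0$ and all frozen instances.*

Full cooperation has $s(W)=1/N$. In contrast, any local weighting needs an average self-weight of $1/4$ when $\Lambda=9$, and about $2/3$ when $\Lambda=100$.

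Falling back on $W=I$ can be costly. Take a star with one central DG, line susceptance $b$, and $m$ equally loaded leaves without DGs. Each leaf voltage is $\mu\bar x_{\rm center}$ plus a constant, where $\mu=b/(b+\varepsilon)$. The selfish DG sets $\bar x_{\rm center}=0$ and incurs $1+m\mu^2$ times the optimal cost.

### C. Horizon-Matched Critics

An action needs $\kappa+2$ steps to affect a reward outside its $\kappa$-hop neighborhood. If the return ends after $n=\kappa+1$ steps, the neighbor sum therefore omits nothing. We replace $\hat Q_j$ by

$$\tilde Q_j=\mathbb E\Big[\sum_{t=1}^{n}c_t\,r_{j,t}\ \Big|\ \text{observations and actions in }\mathcal N_j^\kappa\text{ at time }0\Big]\tag{5}$$

and keep the SNA weights. Fixed-horizon values were used in [14] to stabilize critic learning. Here they stabilize the actors.

> **Algorithm 1: SNA with horizon-matched critics**
>
> Repeat:
> 1. Collect trajectories under the current policies.
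> 2. Each agent $j$ regresses $\sum_{t=1}^nc_tr_{j,t}$ on its $\kappa$-hop inputs to obtain $\tilde Q_j$.
> 3. Each agent $i$ takes a policy-gradient step on $\sum_{j\in\mathcal N_i^\kappa}\tilde Q_j$.

Choosing $c_1,\dots,c_n$ is equivalent to choosing a polynomial $P$ of degree at most $n$ with $P(1)=1$, through

$$P(z)=1-(1-z)\sum_{t=1}^nc_tz^{t-1}.$$

The *plain weights* $c_t=1$ give $P(z)=z^n$ and need no knowledge of the grid. Given bounds $0<\lambda_-<\lambda_+$ on the spectrum of $Y$, the *Chebyshev weights* are defined, as in polynomial preconditioning [15], by

$$P(1-h\lambda)=T_n\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big)\Big/\,T_n\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),$$

where $T_n$ is the Chebyshev polynomial. Put

$$\rho=\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\qquad\Theta_\kappa=\Big(\frac{1+\rho^{2\kappa+2}}{1-\rho^{2\kappa+2}}\Big)^2 .$$

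**Proposition 4.** *Use the critics (5), on any grid and with any $\kappa\ge0$.*

(a) *With plain weights, training converges on every instance, frozen or not. Its limit satisfies $J\le J^*/(1-\|A\|^{2\kappa+2})$.*

(b) *With Chebyshev weights, training converges on every frozen instance. Its limit satisfies $J\le\Theta_\kappa J^*$.*

In particular, realizable instances are solved exactly. Part (a) does not use the symmetry of $A$, and holds for any nearest-neighbor matrix with $\|A\|<1$.

### D. Rationale

It remains to ask whether another use of the same rewards could do better. Call an update a *$\kappa$-hop reward rule* if each $g_i$ is a linear combination of the quantities (3) over $j\in\mathcal N_i^\kappa$ and $t\ge1$. The coefficients may depend on $i$, $j$, $t$, the whole grid and the current policy. This class contains (2) with exact critics and any $W$ of range $\kappa$, as well as Algorithm 1. It excludes schemes that relay information beyond $\kappa$ hops.

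**Proposition 5.** *For all $0<\lambda_-<\lambda_+$ and $\kappa\ge0$, there are arbitrarily large rings, with the spectrum of $Y$ in $[\lambda_-,\lambda_+]$, that carry a frozen instance with the following property. The point $\theta=0$ is a rest point of every $\kappa$-hop reward rule, $J(0)>0$, and $J(0)\ge\Theta_\kappa J^*$.*

Thus $\Theta_\kappa$ is the exact minimax cost ratio among convergent $\kappa$-hop reward rules, and Algorithm 1 attains it.

## V. Case Study

All values in this section come from closed-form expressions.

### A. Settings

Consider a long uniform ring with $b=160$, $\varepsilon=20$ (a 5% droop), $h=1/660$ and $\gamma=0.99$. We take $[\lambda_-,\lambda_+]=[20,660]$, and $\|A\|=32/33$. As $N\to\infty$, $H_{ij}$ becomes proportional to $\mu^{\operatorname{dist}(i,j)}$, where $\mu+1/\mu=2+(\varepsilon+\beta)/b$. This gives $\mu=2/3$.

### B. Influence of the Radius

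For SNA, $K$ and $G$ are symmetric circulant matrices. For fixed $\kappa$ and large $N$, stability is therefore decided by the sign of

$$1+2\sum_{m=1}^\kappa\mu^m\cos m\omega=\frac{1-\mu^2-2\mu^{\kappa+1}\big(\cos(\kappa+1)\omega-\mu\cos\kappa\omega\big)}{|1-\mu e^{\mathrm i\omega}|^2}.$$

This equals $-1/3$, $-1/9$ and $-1/27$ at $(\kappa,\omega)=(1,\pi)$, $(2,2\pi/3)$ and $(3,\pi)$. It is positive everywhere if $2\mu^{\kappa+1}<1-\mu$, which holds for $\kappa\ge4$.

**Table I. Stability and guaranteed cost ratios (rounded up)**

| $\kappa$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| SNA, set-point learning | converges | diverges | diverges | diverges | converges |
| Plain weights, any instance | 16.8 | 8.64 | 5.94 | 4.59 | 3.78 |
| Chebyshev weights, frozen instances | 8.76 | 2.72 | 1.63 | 1.28 | 1.13 |

### C. Bounded Rewards and Set-Points

The instability is not caused by the quadratic reward. The reward of [1] is a bounded, nonconstant, nonincreasing function $r$ of $|x_j|$. Let $\psi(m)=\mathbb E\,r(|m+\sigma_x\zeta|)$, where $\zeta$ is standard Gaussian and $\sigma_x^2$ is the stationary voltage variance, which is the same at every bus of the ring.

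For set-point learning, Gaussian integration by parts gives $g_i=\sum_jK_{ij}\psi'(\bar x_j)$. We have $\psi'(0)=0$ and $\psi''(0)=\sigma_x^{-2}\operatorname{Cov}(r(\sigma_x|\zeta|),\zeta^2)<0$. The Jacobian at the optimum is thus a positive multiple of $-M$, and the optimum is again unstable for $\kappa=1,2,3$.

Limiting the set-points does not restore convergence either. Take the quadratic reward, even $N$ and $\kappa\in\{1,3\}$, and project the update onto $|\theta_i-w_i|\le a_{\max}$. At the corner $\theta_i-w_i=(-1)^ia_{\max}$, every component of $g$ points strictly outward. This corner is an attractor, at which adjacent DGs saturate in opposite directions.

## VI. Conclusion

Summing neighbors' infinite-horizon critics can make the optimal voltage policy unstable, even though the gradient error vanishes there. Spatial reweighting repairs this only if agents remain sufficiently selfish. Matching the critic's horizon to its radius repairs it on every grid, and Chebyshev weights make this repair minimax optimal.

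These results concern mean dynamics with converged critics, linearized grids and policies driven by exogenous measurements. They do not contradict the nonlinear experiments of [1]. Learned voltage feedback remains open, as does the sampling variance of the Chebyshev weights, which can be large.

## Appendix

### A. Proof of Lemma 1

(a) For a direction $\vartheta$, put $e=\Phi\vartheta$. By (4), there is $c>0$ with

$$\sum_iD_i\,\vartheta_i^\top\big(g_i(\theta+\vartheta)-g_i(\theta)\big)=-\mathbb E[e^\top DMe]\le-c|\vartheta|^2 .$$

Hence the affine map $g$ has a unique zero $\theta^\infty$, and $\sum_iD_i|\theta_i-\theta_i^\infty|^2$ decays exponentially.

(b) Apply the minimax theorem to $\operatorname{tr}(DM_{UU}S)$, over diagonal $D\ge0$ and symmetric $S\succeq0$, both of trace one. It gives an $S$ with $(M_{UU}S)_{ii}<0$ for all $i\in U$. After a small perturbation, $S\succ0$.

Put $X=M_{UU}\circ S$ and $v=-X\mathbf 1$, so that $v>0$ entrywise. The matrix $X+\operatorname{diag}(v)$ annihilates $\mathbf 1$, and therefore

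$$0=\sum_{V\subseteq U}\det(X_{VV})\prod_{i\in U\setminus V}v_i .$$

The term $V=\emptyset$ is positive, so $\det X_{VV}<0$ for some $V$.

Choose bounded loads with second-moment matrix $C=S_{VV}\oplus I$, and let $\phi_i=w_i$. Then $\theta^*=\mathbf 1$ and $g=-(M\circ C)(\theta-\mathbf 1)$. The matrix $M\circ C$ is block diagonal with block $X_{VV}$, so it has a negative real eigenvalue. ∎

### B. Proof of Proposition 1

For a positive definite $X$ and a vector $z$,

$$z^\top X^{-1}z=\max_{y\ne0}\frac{(z^\top y)^2}{y^\top Xy}.\tag{6}$$

If $X\succeq L$, then (6) and the Cauchy–Schwarz inequality along any path from $i$ to $j$ give

$$(\mathbf e_i-\mathbf e_j)^\top X^{-1}(\mathbf e_i-\mathbf e_j)\le\sum_{e\in\text{path}}1/b_e.\tag{7}$$

(a) For $\kappa=0$, $K$ is positive diagonal, and $D=K^{-1}$ gives $DM=G\succ0$. For $\kappa$ at least the diameter, $M=HG$ is symmetric positive definite. Lemma 1(a) applies in both cases.

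(b) Let $u,v$ be the ends of the path, and put $z=\mathbf e_u-\mathbf e_k+\mathbf e_v$. Among these three buses, truncation removes only the pair $\{u,v\}$. By (7),

$$z^\top Kz=(H_{uu}-2H_{uk}+H_{kk})+(H_{vv}-2H_{vk}+H_{kk})-H_{kk}\le R-H_{kk}<0 .$$

So the symmetric matrix $K$ has a negative eigenvalue. The same holds for the congruent matrix $G^{1/2}KG^{1/2}$, which is similar to $M$. Since $g=-M(\theta-w)$, training diverges. Taking $y=\mathbf 1$ in (6) gives $H_{kk}\ge1/\sum_i(d_i+\beta)$, which proves the last claim.

(c) The stationary state is Gaussian with mean $\bar x$ and covariance $\Sigma=h^2\sigma^2(I-A^2)^{-1}$. Fix $j$ and write $\mathcal B=\mathcal N_j^\kappa$. Given $(x_{\mathcal B},a_{\mathcal B})$, the next $x_{\mathcal B}$ is Gaussian with constant covariance and mean

$$\bar x_{\mathcal B}+\hat A(x_{\mathcal B}-\bar x_{\mathcal B})+h(a_{\mathcal B}-\theta_{\mathcal B}),\qquad\hat A=(A\Sigma)_{\mathcal{BB}}\Sigma_{\mathcal{BB}}^{-1}.$$

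The spectral radius of $\hat A$ is below one, because $-\|A\|\Sigma\preceq A\Sigma\preceq\|A\|\Sigma$.

The TD equation is the Bellman equation of this linear Gaussian chain. Applying (3) to that chain gives $g=-K^{\rm TD}G(\theta-w)$, where $K_{ij}^{\rm TD}=0$ for $i\notin\mathcal B$, and otherwise

$$K_{ij}^{\rm TD}=\big[(\hat Y+\beta I)^{-1}\big]_{ji},\qquad\hat Y=(I-\hat A)/h=(Y\Sigma)_{\mathcal{BB}}\Sigma_{\mathcal{BB}}^{-1}.$$

Since $\Sigma$ is proportional to $G(I-hY/2)^{-1}$, we have $\hat Y\to(G_{\mathcal{BB}})^{-1}$ as $h\to0$. Thus $K^{\rm TD}\to W\circ G$ as $(h,\beta)\to0$. By the argument of (b), $(W\circ G)G$ has a negative eigenvalue. By continuity, $K^{\rm TD}G$ has an eigenvalue with negative real part. ∎

### C. Proof of Proposition 2

We first show that $G$ and $H$ are locally almost constant. Let $\Gamma=(L+sI)^{-1}$, and let $i,j$ be joined to a bus $o$ by paths of reactance at most $R$. By (7) and the Cauchy–Schwarz inequality in the inner product defined by $\Gamma$,

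$$|\Gamma_{ij}/\Gamma_{oo}-1|\le2\sqrt{R/\Gamma_{oo}}+R/\Gamma_{oo}.\tag{8}$$

On a fixed grid, $\Gamma_{oo}\ge1/(sN)\to\infty$ as $s\to0$. On a path with susceptances in $[1,\Lambda]$, the vector $y_i=(1-|i-o|/m)_+$ in (6) gives $\Gamma_{oo}\ge(2\Lambda/m+2ms)^{-1}$ for every integer $m\ge1$. On such paths, $\Gamma_{oo}\to\infty$ uniformly in $N$, $o$ and the susceptances.

**Lemma 2.** *Suppose $y^\top LWy\le-c<0$. Let $U$ consist of the support of $y$ and its neighbors, and let $o\in U$. Suppose $G_{ij}/G_{oo}$ and $H_{ij}/H_{oo}$ are within $\delta$ of one for all $i,j$ within $\kappa$ hops of $U$. Then the hypothesis of Lemma 1(b) holds, provided $\varepsilon$ and $\delta$ are below a threshold that depends only on $c$ and on upper bounds for $|U|$, $\|y\|_\infty$ and $\|Ly\|_\infty$.*

*Proof.* Suppose a nonzero $D\ge0$ satisfies $DM_{UU}+M_{UU}^\top D\succeq0$. Scale it so that its largest entry is $D_j=1$.

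The rows of $W$ sum to one, so all entries of $M_{UU}/(G_{oo}H_{oo})$ lie in $[(1-\delta)^2,(1+\delta)^2]$. The principal minor on $\{i,j\}$ then gives

$$(1+D_i)^2(1-\delta)^4\le4D_i(1+\delta)^4 .$$

Hence $D_i=1-O(\sqrt\delta)$ for all $i\in U$.

The vector $z=Yy$ is supported in $U$, and $Mz=Ky$. It follows that

$$0\le\sum_{i\in U}z_iD_i(Ky)_i=H_{oo}\big(y^\top LWy+O(\sqrt\delta+\varepsilon)\big),$$

which is impossible for small $\varepsilon$ and $\delta$. ∎

Now suppose $W_{uk}\ne W_{vk}$. The linear forms $y_u-y_v$ and $(Wy)_u-(Wy)_v$ are linearly independent, so some $y$ makes their product negative. We have

$$y^\top LWy=\sum_{\{i,j\}}b_{ij}(y_i-y_j)\big((Wy)_i-(Wy)_j\big).$$

This is negative when $b_{uv}=1$ and all other susceptances are small. Divergence follows from (8), Lemma 2 and Lemma 1(b).

Consequently, a weighting that always converges has each column $k$ constant on every component of the graph with $k$ removed. Under the hypotheses of the second claim, there is one such component, and the column has a zero in it. Hence $W=I$, which converges by Proposition 1(a). ∎

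### D. Proof of Proposition 3

Let $(\Delta y)_e=y_{e+1}-y_e$ and $B=\operatorname{diag}(b_e)$, so that $L=\Delta^\top B\Delta$. Since $W\mathbf 1=\mathbf 1$,

$$\Delta W=Z\Delta,\qquad Z_{ef}=\sum_{k>f}(W_{e+1,k}-W_{e,k}).\tag{9}$$

Here $|Z_{ef}|\le1$, and $Z_{ef}=0$ for $|e-f|>\kappa$, so $\|Z\|\le2\kappa+1$. Summing the diagonal gives $\operatorname{tr}Z=\operatorname{tr}W-1$. Moreover, $y^\top LWy=(\Delta y)^\top BZ\,\Delta y$.

(a) Fix $p_1\in(p,p^*)$ and an integer $\ell$ with $p^*(\ell-2\kappa)>p_1\ell$. Split the lines into consecutive blocks of length $\ell$, leaving fewer than $\ell$ over. Since $\operatorname{tr}Z\le pN$, for large $N$ some block $\mathcal I$ satisfies

$$\sum_{e\in\mathcal I}Z_{ee}\le p_1\ell .$$

If $\Delta y$ is the indicator of $\mathcal I$, then $\|Wy-y\|_\infty\le\kappa$. Summing $\Delta Wy$ over $\mathcal I$ therefore gives

$$\sum_{e,f\in\mathcal I}Z_{ef}\ge\ell-2\kappa .$$

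Put $\chi=(\Lambda-1)/(\Lambda+1)=2\sqrt{p^*}/(1+p^*)$. With independent uniform signs $\xi_e$, define on $\mathcal I$

$$b_e=\tfrac{\Lambda+1}2(1+\chi\xi_e)\in\{1,\Lambda\},\qquad v_e=1-\xi_e/\sqrt{p^*}.$$

Outside $\mathcal I$, set $b_e=1$ and $v_e=0$. Expanding $\mathbb E[b_ev_ev_f]$ gives

$$\mathbb E[v^\top BZv]=\frac{\Lambda+1}2\cdot\frac{1-p^*}{p^*(1+p^*)}\Big(\sum_{e\in\mathcal I}Z_{ee}-p^*\sum_{e,f\in\mathcal I}Z_{ef}\Big)\le-2c,$$

where $c>0$ depends only on $p,\kappa,\Lambda$. Fix signs for which $v^\top BZv\le-2c$.

Let $v'$ equal $-\frac1m\sum_ev_e$ on $m$ consecutive lines adjacent to $\mathcal I$, and zero elsewhere. There is room for these lines when $N>\ell+2m$. We have $|v'|=O(m^{-1/2})$ and $\|BZ\|\le\Lambda(2\kappa+1)$. So an $m$ depending only on $p,\kappa,\Lambda$ ensures $(v+v')^\top BZ(v+v')\le-c$.

The entries of $v+v'$ sum to zero. Hence $v+v'=\Delta y$ for a vector $y$ supported on at most $\ell+m$ consecutive buses, with $\|y\|_\infty\le2\ell(1+1/\sqrt{p^*})$. All these bounds are independent of $N$ and $W$. The uniform form of (8), Lemma 2 and Lemma 1(b) finish the proof.

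(b) Fix $p_0$ with $p^*<p_0<\min(p,1)$, and set

$$W=p_0I+(1-p_0)F^\kappa,\qquad F=I-\Delta^\top\Delta/4 .$$

The matrix $F$ is symmetric, stochastic and tridiagonal, with eigenvalues $\cos^2(\pi m/2N)$ for $0\le m<N$. Comparison with an integral gives $\operatorname{tr}F^\kappa\le1+N/\sqrt\kappa$. Thus $s(W)\le p$ for large $\kappa$ and $N$. Both $W$ and $Z=p_0I+(1-p_0)(I-\Delta\Delta^\top/4)^\kappa$ are symmetric with spectrum in $[p_0,1]$.

The next step is a classical bound for products of positive matrices [16]. If a symmetric $X$ has spectrum in $[\alpha_1,\alpha_2]\subset(0,\infty)$, then

$$\Big|\frac{2Xv}{\alpha_1+\alpha_2}-v\Big|\le\frac{\alpha_2-\alpha_1}{\alpha_2+\alpha_1}|v| .$$

So the angle between $v$ and $Xv$ is at most the arcsine of this ratio. The angle between $Bv$ and $Zv$ is therefore at most

$$\arcsin\chi+\arcsin\frac{1-p_0}{1+p_0}<\frac\pi2,$$

because $\chi^2+\big(\frac{1-p^*}{1+p^*}\big)^2=1$ and $p_0>p^*$. Hence $v^\top BZv\ge c|v|^2$, with $c>0$ depending only on $p_0$ and $\Lambda$.

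Take $D=\operatorname{diag}(K\mathbf 1)^{-1}$ and $\tilde W=DK$, and define $\tilde Z$ from $\tilde W$ by (9). By (8), the entries of $\tilde W-W$ and $\tilde Z-Z$ tend to zero uniformly as $\varepsilon,\beta\to0$. These matrices have fixed bandwidth, so their norms also tend to zero, uniformly in $N$. For $z=Yy\ne0$,

$$z^\top DMz=y^\top Y\tilde Wy\ge(c-o(1))|\Delta y|^2+\varepsilon(p_0-o(1))|y|^2>0 .$$

Lemma 1(a) applies. ∎

### E. Proof of Proposition 4

Consider the Hilbert space of square-integrable $\mathbb R^N$-valued functions of the two-sided signal path. Shifting the path turns each $f$ into a stationary process $f_t$. Define $(\mathcal Sf)_t=Af_{t-1}$, and put $q=\|P(\mathcal S)\|$.

For plain weights, $q\le\|A\|^n<1$. On a frozen instance $\mathcal S=A$, so the Chebyshev weights give

$$q\le1\Big/T_n\Big(\frac{\rho+\rho^{-1}}2\Big)=\frac{2\rho^n}{1+\rho^{2n}}<1,\qquad\frac1{1-q^2}\le\Theta_\kappa .$$

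It suffices to prove convergence and $J\le J^*/(1-q^2)$ whenever $q<1$.

For a direction $\vartheta$, put $e=\Phi\vartheta$ and $u=\bar x(\theta+\vartheta)-\bar x(\theta)$. By (1), $((I-\mathcal S)u)_t=he_{t-1}$. For $t\le n$, the entry $(A^{t-1})_{ji}$ vanishes when $j\notin\mathcal N_i^\kappa$, so the neighbor sum equals the sum over all buses. By (3) and stationarity,

$$\vartheta^\top g(\theta)=-\sum_{t=1}^nc_t\,\mathbb E\big[(hA^{t-1}e_0)^\top\bar x_t\big]=-\big\langle(I-P(\mathcal S))u,\ \bar x(\theta)\big\rangle.\tag{10}$$

Since $h\|e\|\le2\|u\|$, there is $c>0$ with

$$\vartheta^\top\big(g(\theta+\vartheta)-g(\theta)\big)\le-(1-q)\|u\|^2\le-c|\vartheta|^2 .$$

Thus $g$ has a unique zero $\theta^\infty$, and $|\theta-\theta^\infty|$ decays exponentially.

The last step follows the Pythagorean argument of Tsitsiklis and Van Roy [17]. Let $\theta^{\rm opt}$ minimize $J$, and take $\vartheta=\theta^\infty-\theta^{\rm opt}$. Then $u=\bar x^\infty-\bar x^{\rm opt}$, and optimality gives $u\perp\bar x^{\rm opt}$. Evaluating (10) at $\theta^\infty$ yields

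$$\|u\|^2=\langle u,\bar x^\infty\rangle=\langle P(\mathcal S)u,\bar x^\infty\rangle\le q\,\|u\|\,\|\bar x^\infty\| .$$

Therefore $\|\bar x^\infty\|^2=\|\bar x^{\rm opt}\|^2+\|u\|^2\le\|\bar x^{\rm opt}\|^2+q^2\|\bar x^\infty\|^2$, as required. ∎

### F. Proof of Proposition 5

Take a ring whose size $N\ge4$ is a multiple of $2n$, with $d_i=\lambda_-$ and $b=(\lambda_+-\lambda_-)/4$. The spectrum of $Y$ lies in $[\lambda_-,\lambda_+]$, and $2+\lambda_-/b=\rho+\rho^{-1}$.

Let $\nu$ be a $2n$-periodic vector whose $2n$ free entries are independent uniform signs. Its covariance $C$ has $C_{ij}=1$ if $i\equiv j\pmod{2n}$, and $C_{ij}=0$ otherwise. Let $\Pi$ be the rotation by $n$ buses. Define scalar measurements and loads by

$$\phi=Y^{1/2}\nu,\qquad w=-\Pi\phi .$$

All these matrices are circulant, so they commute. With $u=G^{1/2}\nu$, we have $\bar x(0)=\Pi u$ and

$$\mathbb E[\phi\,\bar x(0)^\top]=C\,\Pi^\top .$$

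The $(i,j)$ entry vanishes unless $j\equiv i+n\pmod{2n}$. In particular, it vanishes for $j\in\mathcal N_i^\kappa$. By (3), $\theta=0$ is a rest point of every $\kappa$-hop reward rule.

Let $f(m)=\sum_{j\equiv m\ (\mathrm{mod}\ 2n)}G_{0j}$. Then $\mathbb E|u|^2=Nf(0)$ and $\mathbb E[u^\top\Pi u]=Nf(n)$. The function $f$ satisfies $f(m)=f(2n-m)$, and

$$f(m-1)+f(m+1)=(\rho+\rho^{-1})f(m),\qquad0<m<2n .$$

So $f(m)$ is proportional to $\rho^m+\rho^{2n-m}$ on $[0,2n]$, and $q:=f(n)/f(0)=2\rho^n/(1+\rho^{2n})$.

At $\theta=-q\mathbf 1$, the voltage is $\Pi u-qu$. Hence

$$J^*\le J(-q\mathbf 1)=(1-q^2)f(0)=J(0)/\Theta_\kappa,$$

where $J(0)=f(0)>0$. ∎
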